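# Herglotz's theorem for time series on Banach spaces: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Delft and Eichler proved Herglotz's theorem for time series in a Hilbert space. We determine when the resulting correspondence between spectral measures and time series holds in a separable complex Banach space. Let $R$ be a positive operator. We show that every non-negative definite operator-valued function with value $R$ at lag zero is the autocovariance function of a strictly stationary, square integrable series if and only if $R$ is a Gaussian covariance. The spectral measure is then countably additive in the nuclear norm. The series are not assumed to be Gaussian or ergodic, and no geometric condition is placed on the space. We also show that the autocovariance functions of weakly stationary series with bounded second moments coincide with the Fourier transforms of positive nuclear measures if and only if the space has type 2. The main tool is a dimension-free lower bound for Rademacher sums of suitably chosen vectors, valid for every seminorm on $\mathbb R^n$.

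*Keywords:* Functional time series, spectral measure, Gaussian covariance, type 2

*2020 Mathematics Subject Classification.* Primary: 60G10; Secondary: 60B11, 46B09, 62M15.

## 1. Introduction

A sequence of random curves is usually modelled in a Hilbert space such as $L^2([0,1])$. Questions about maximal deviations or simultaneous confidence bands call for other norms, and have led to the study of time series in Banach spaces (Bosq, 2000; Dette, Kokot and Aue, 2020). Frequency domain methods rest on Herglotz's theorem. In the form used for time series, it says that three classes of sequences coincide: the non-negative definite ones, the Fourier transforms
$$\Gamma(h)=\int_{-\pi}^{\pi}e^{ih\omega}\,dF(\omega),\qquad h\in\mathbb Z, \tag{1}$$
of finite positive measures, and the autocovariance functions of stationary series. The last identification is what allows a model to be specified through its spectrum.

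Van Delft and Eichler (2020) established (1) for non-negative definite functions whose values are bounded operators on a Hilbert space. For an autocovariance function their measure is of trace class, and they derived a Cramér representation from it. Kakihara (1997) and Durand and Roueff (2019) develop the Hilbert space theory over locally compact abelian groups. In a weak sense, (1) goes back to Naimark (1943) and is known in every Banach space $B$ (Chobanjan and Weron, 1975; see also Weron, 1980). In that theory a process is a family of operators from $B^*$ to $L^2(\Omega)$, which need not come from random elements of $B$.

The closest results on $B$-valued random elements concern a single Gaussian vector. Every positive nuclear operator $B^*\to B$ is a Gaussian covariance if and only if $B$ has type 2 (Chobanjan and Tarieladze, 1977; Linde, Tarieladze and Chobanyan, 1980). This settles when Gaussian series are available, but leaves open whether other series can replace them. Non-Gaussian vectors can be much smaller. For instance, a vector of $n$ random signs has maximum norm 1, while the Gaussian vector with the same covariance has maximum norm of order $\sqrt{\log n}$.

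We show that this advantage disappears for a suitable spectrum. In every separable Banach space, all non-negative definite functions with $\Gamma(0)=R$ are autocovariance functions of strictly stationary, square integrable series exactly when $R$ is a Gaussian covariance (Theorem 3.5). For the worst spectrum, the Gaussian series has the smallest second moment up to an absolute constant. The same construction shows that, for weakly stationary series with bounded second moments, the trace class form of Herglotz's theorem holds exactly in the spaces of type 2 (Theorem 4.1).

The sufficiency parts combine known facts on dilations and Gaussian series. Our contribution is the necessity, together with the finite-dimensional inequality behind it (Theorem 3.3). We use rationally independent frequencies to imitate independent phases, which is a classical device. A related result of Foiaş and Strătilă (1968) says that an *ergodic* scalar series with a continuous spectral measure on a Kronecker set is Gaussian. Without ergodicity this rigidity fails, and we compare norms instead of distributions.

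Section 2 fixes the notation. Section 3 constructs the critical spectral measure and proves the main theorem. Section 4 treats spaces of type 2. The finite-dimensional inequality is proved in the Appendix.

## 2. Notation and preliminaries

### 2.1. The function space

Throughout, $B$ is a separable complex Banach space and $\mathbb T=(-\pi,\pi]$. The letters $c,C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm.

Let $\mathcal L$ be the space of bounded conjugate-linear operators $B^*\to B$. We write $R\in\mathcal L^+$, or $R\ge0$, if $f(Rf)\ge 0$ for all $f\in B^*$. For $x,y\in B$ put $(x\otimes y)f=\overline{f(y)}\,x$. The nuclear operators form a Banach space $\mathcal N\subset\mathcal L$ with norm
$$\|S\|_1=\inf\Big\{\sum_i\|x_i\|\|y_i\|:\ S=\sum_i x_i\otimes y_i\Big\}.$$
When $B$ is a Hilbert space, the Riesz map identifies $\mathcal L$ with the bounded operators and $\mathcal N$ with the trace class. For a bounded linear map $T$ from a Hilbert space $H$ to $B$, define $T^\dagger:B^*\to H$ by $\langle x,T^\dagger f\rangle=f(Tx)$.

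We write $(\gamma_i)$ for independent standard complex Gaussian variables, $(\varepsilon_k)$ for independent random signs, and $G$ for a standard Gaussian vector in a real Euclidean space. The space $B$ has *type 2* if $\mathbb E\|\sum\gamma_ix_i\|^2\le C_B\sum\|x_i\|^2$ for some $C_B$ and all finite families $(x_i)$.

An operator $R$ is a *Gaussian covariance* if $R=\mathbb E(Y\otimes Y)$ for a centred, circularly symmetric Gaussian element $Y$ of $B$. We then put $\ell(R)=(\mathbb E\|Y\|^2)^{1/2}$.

We use the following standard facts (see Hytönen, van Neerven, Veraar and Weis, 2017, Chapters 6 and 9). Here $H$ has an orthonormal basis $(e_i)$ and $T:H\to B$ is bounded.

* **(G1)** $TT^\dagger$ is a Gaussian covariance if and only if $\mathcal G(T)=\sum_i\gamma_iTe_i$ converges in $L^2(\Omega;B)$.
* **(G2)** In that case $\mathcal G(TA)$ converges for each bounded operator $A$ on $H$, and $\|\mathcal G(TA)\|_{L^2}\le\|A\|\,\|\mathcal G(T)\|_{L^2}$. A positive operator dominated by a Gaussian covariance is a Gaussian covariance.
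* **(G3)** (Hoffmann-Jørgensen, Kwapień.) If $B$ contains no isomorphic copy of $c_0$, then $\mathcal G(T)$ converges whenever its partial sums are bounded in $L^2(\Omega;B)$.

### 2.2. Functional time series

A *time series* is a sequence $X=(X_t)_{t\in\mathbb Z}$ of centred elements of $L^2(\Omega;B)$. It is *weakly stationary*, with *autocovariance function* $\Gamma$, if
$$\sup_t\|X_t\|_{L^2}<\infty\qquad\text{and}\qquad \mathbb E(X_s\otimes X_t)=\Gamma(s-t)\quad(s,t\in\mathbb Z).$$
The uniform bound is part of our definition, and the necessity proofs use it. It is automatic for identically distributed terms. It is also automatic in a Hilbert space, where $\mathbb E\|X_t\|^2=\operatorname{tr}\Gamma(0)$.

The expectations above are Bochner integrals in $\mathcal N$, and
$$\|\mathbb E(Y\otimes Y')\|_1\le\|Y\|_{L^2}\|Y'\|_{L^2}. \tag{2}$$

## 3. Herglotz's theorem on a Banach space

We first recall the weak form of (1). We then construct a measure that no series of less than Gaussian size can realize, and deduce the main theorem.

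### 3.1. Operator-valued measures

**Definition 3.1.** A function $\Gamma:\mathbb Z\to\mathcal L$ is *non-negative definite* if $\sum_{s,t}f_s(\Gamma(s-t)f_t)\ge0$ for all finitely supported sequences $(f_t)$ in $B^*$.

A *positive measure* is a map $F$ from the Borel subsets of $\mathbb T$ to $\mathcal L^+$ such that $f(F(\cdot)g)$ is a complex measure for all $f,g\in B^*$. It is *absolutely continuous* if it vanishes on Lebesgue null sets. It is *nuclear* if it takes values in $\mathcal N$ and is countably additive in $\|\cdot\|_1$.

Equation (1) is understood after testing against $f$ and $g$. The next result is the known weak form of the theorem. We include Naimark's argument because we need the factorization.

**Proposition 3.2.** *A function $\Gamma:\mathbb Z\to\mathcal L$ is non-negative definite if and only if (1) holds for a positive measure $F$. This spectral measure is unique. Moreover, there are a separable Hilbert space $H$, a bounded map $T:H\to B$ and a unitary $U=\int e^{i\omega}dP(\omega)$ on $H$ such that*
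$$\Gamma(h)=TU^hT^\dagger,\qquad F(E)=TP(E)T^\dagger .$$

*Proof.* Uniqueness and the "if" part involve finitely many functionals at a time, so they reduce to the matrix case.

Let $\Gamma$ be non-negative definite. The Kolmogorov decomposition gives conjugate-linear maps $J_t:B^*\to H$ whose ranges span a dense subspace and which satisfy $\langle J_tg,J_sf\rangle=f(\Gamma(s-t)g)$. The rule $UJ_t=J_{t-1}$ defines a unitary. Define $T:H\to B^{**}$ by $(Tx)(f)=\langle x,J_0f\rangle$. Since $TJ_tg=\Gamma(-t)g$, the range of $T$ lies in $B$. Thus $T^\dagger=J_0$ and $TU^hT^\dagger=\Gamma(h)$.

If a sequence $(f_m)$ separates the points of $B$, the vectors $J_tf_m$ are total in $H$, so $H$ is separable. The spectral theorem finishes the proof. ∎

### 3.2. A spectral measure that forces Gaussian size

The construction depends on the following theorem, proved in Appendix A2.

**Theorem 3.3.** *There is an absolute constant $c_*>0$ with the following property. For every $n$ and every seminorm $q$ on $\mathbb R^n$ there are vectors $\theta_1,\dots,\theta_M\in\mathbb R^n$ such that*
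$$\frac1M\sum_{k=1}^M|\langle A\theta_k,\theta_k\rangle|\le|\operatorname{tr}A|+8\|A\|_{\rm HS}\qquad\text{for all real }n\times n\text{ matrices }A, \tag{3}$$
$$\mathbb E\,q\Big(\sum_{k=1}^M\varepsilon_ka_k\theta_k\Big)\ge c_*\,|a|\;\mathbb E\,q(G)\qquad\text{for all }a\in\mathbb R^M. \tag{4}$$

A large Gaussian sample satisfies (3). After discarding the vectors of small seminorm it also satisfies (4), but with a constant that depends on the cotype 2 constant of $q$. The point of the theorem is that $c_*$ depends on nothing.

We also need some filters. For $0<a\le\pi$, the function $\tau_a(\omega)=(1-|\omega|/a)^+$ has non-negative Fourier coefficients with sum 1. Let $\Delta\subset(0,\pi)$ be an open interval. A translate of $2\tau_{2a}-\tau_a$ gives a function $v_\Delta(\omega)=\sum_sv_se^{is\omega}$ with $\sum|v_s|\le3$ that equals 1 on the middle half of $\Delta$ and vanishes off $\Delta$.

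For a weakly stationary $X$ with spectral measure $F$, put $X^\Delta_t=\sum_sv_sX_{t+s}$. This series has spectral measure $|v_\Delta|^2dF$. For every continuous seminorm $p$ on $B$,
$$\sup_t\|p(X^\Delta_t)\|_{L^2}\le3\sup_t\|p(X_t)\|_{L^2}. \tag{5}$$
Fix pairwise disjoint open intervals $\Delta_0,\Delta_1,\ldots$ in $(0,\pi)$.

**Proposition 3.4.** *Let $T:\ell^2\to B$ be bounded, and put $x_i=Te_i$ and $R=TT^\dagger$. Let $I_1,I_2,\ldots$ be disjoint finite non-empty sets of indices, and put $\ell_n=\|\sum_{i\in I_n}\gamma_ix_i\|_{L^2}$. There is an absolutely continuous positive measure $F$ with $F(\mathbb T)=R$ such that every weakly stationary series $X$ with spectral measure $F$ satisfies*
$$\sup_t\|X^{\Delta_n}_t\|_{L^2}\ge c_1\ell_n,\qquad \sup_t\mathbb E|f(X_t^{\Delta_n})|^2\le\sum_{i\in I_n}|f(x_i)|^2 \tag{6}$$
*for all $n\ge1$ and $f\in B^*$, where $c_1=c_*/(9\pi)$. If $\sum_i\|x_i\|^2<\infty$, then $F$ is nuclear.*

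*Proof.* *Step 1: the vectors.* Fix $n$. Apply Theorem 3.3 to $q(z)=\|Tz\|$ on $\mathbb R^{I_n}$, and put
$$z_k=\theta_k/(3\sqrt M),\qquad y_k=Tz_k .$$
Taking $A=zz^{\mathsf T}$ in (3) shows that $\sum_kz_kz_k^*$ is at most the identity on $\mathbb C^{I_n}$.

Let $u$ be a sesquilinear form on $B$ of norm at most 1. The real and imaginary parts of the matrix $(u(x_i,x_{i'}))_{i,i'\in I_n}$ have trace and Hilbert–Schmidt norm bounded in modulus by $\sum_{I_n}\|x_i\|^2$. Hence (3) gives
$$\sum_k|u(y_k,y_k)|\le2\sum_{i\in I_n}\|x_i\|^2. \tag{7}$$

Let $\zeta_k$ be independent and uniform on the unit circle. The conditional mean of $\zeta_k$ given the sign of its real part is $2/\pi$ times that sign. Also $\ell_n\le\sqrt2\,\|q(G)\|_{L^2}\le3\,\mathbb Eq(G)$, by (A.1) below. Rotation invariance, Jensen's inequality and (4) give, for $\xi\in\mathbb C^M$,
$$\mathbb E\Big\|\sum_k\zeta_k\xi_ky_k\Big\|\ge\frac2\pi\,\mathbb E\Big\|\sum_k\varepsilon_k|\xi_k|y_k\Big\|\ge2c_1\ell_n\frac{|\xi|}{\sqrt M}. \tag{8}$$
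In particular, all $y_k$ are non-zero if $\ell_n>0$. They all vanish if $\ell_n=0$.

*Step 2: the measure.* Choose $\eta>0$ with $2\eta\sum_k\|y_k\|\le c_1\ell_n$. In the open middle half of $\Delta_n$ choose $\omega_1,\dots,\omega_M$ that are, together with $2\pi$, linearly independent over $\mathbb Q$. By Kronecker's theorem and compactness, there is $N\geq1$ such that every point $\zeta$ of the $M$-torus is coordinatewise within $\eta$ of $(e^{it\omega_k})_k$ for some integer $0\le t\le N$.

Take disjoint open intervals $\Delta_{n,k}$ in the middle half of $\Delta_n$, centred at $\omega_k$ and of length at most $\eta/N$. Let $\mu_k$ be the uniform distribution on the middle half of $\Delta_{n,k}$, and put $P_n(E)=\sum_k\mu_k(E)z_kz_k^*$.

Do this for every $n$. With $\mu_0$ the uniform distribution on $\Delta_0$, define
$$F(E)=T\Big[\mu_0(E)\Big(I-\sum_nP_n(\mathbb T)\Big)+\sum_nP_n(E)\Big]T^\dagger .$$
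The sums are block diagonal, with blocks between $0$ and the identity. So $F$ is an absolutely continuous positive measure with $F(\mathbb T)=R$. Its restriction to $\Delta_n$ is $F_n=\sum_k\mu_k\,y_k\otimes y_k$.

By (7) and the Hahn–Banach theorem, $\|F_n(E)\|_1\le2\sum_{I_n}\|x_i\|^2$ for all $E$. If $\sum\|x_i\|^2<\infty$, then $R\in\mathcal N$ and $\sum_nF_n(E)$ converges in $\mathcal N$ uniformly in $E$. In that case $F$ is nuclear.

*Step 3: the lower bound.* Let $X$ have spectral measure $F$. Then $X^{\Delta_n}$ has spectral measure $F_n$, which gives the second inequality in (6). For the first we may assume $\ell_n>0$.

We have $X_t^{\Delta_n}=\sum_kX_t^{\Delta_{n,k}}$ almost surely, because the difference has zero covariance. The series $X^{\Delta_{n,k}}$ has spectral measure $\mu_k\,y_k\otimes y_k$. Every functional that annihilates $y_k$ therefore annihilates this series almost surely. As $B$ is separable,
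$$X^{\Delta_{n,k}}_t=\xi_{k,t}\,y_k,$$
where $(\xi_{k,t})_t$ is a scalar weakly stationary series with spectral measure $\mu_k$. Thus $\mathbb E|\xi_{k,0}|^2=1$, and for $0\le t\le N$,
$$\mathbb E|\xi_{k,t}-e^{it\omega_k}\xi_{k,0}|^2=\int|e^{it\omega}-e^{it\omega_k}|^2d\mu_k(\omega)\le\eta^2 .$$
By the choice of $N$, every point $\zeta$ of the torus satisfies
$$\Big\|\sum_k\zeta_k\xi_{k,0}y_k\Big\|_{L^2}\le\sup_t\|X_t^{\Delta_n}\|_{L^2}+2\eta\sum_k\|y_k\| .$$
By Fubini's theorem and (8), the root mean square of the left side over $\zeta$ is at least $2c_1\ell_n$. The last term is at most $c_1\ell_n$, and (6) follows. ∎

### 3.3. The main theorem

For $R\in\mathcal L^+$, let $\mathcal P(R)$ be the set of non-negative definite functions $\Gamma:\mathbb Z\to\mathcal L$ with $\Gamma(0)=R$.

**Theorem 3.5 (Herglotz's theorem on a Banach space).** *Let $B$ be a separable complex Banach space and $R\in\mathcal L^+$. The following are equivalent.*

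(i) *$R$ is a Gaussian covariance.*

(ii) *Every $\Gamma\in\mathcal P(R)$ has a nuclear spectral measure $F$ and is the autocovariance function of a strictly stationary Gaussian series*
$$X_t=\int_{-\pi}^{\pi}e^{it\omega}\,dZ(\omega), \tag{9}$$
*where $Z$ is a countably additive $L^2(\Omega;B)$-valued measure with $\mathbb E(Z(E)\otimes Z(E'))=F(E\cap E')$.*

(iii) *Every $\Gamma\in\mathcal P(R)$ with an absolutely continuous spectral measure is the autocovariance function of some weakly stationary series with identically distributed terms.*

*If $B$ contains no isomorphic copy of $c_0$, the words "with identically distributed terms" may be deleted from (iii). In every $B$, condition (i) implies*
$$c\,\ell(R)\le\sup_{\Gamma\in\mathcal P(R)}\ \inf_X\ \sup_t\|X_t\|_{L^2}\le\ell(R), \tag{10}$$
*where $X$ ranges over the weakly stationary series with autocovariance function $\Gamma$ and $c>0$ is absolute.*

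*Proof.* (i)⇒(ii). With $T,U,P$ as in Proposition 3.2, set
$$X_t=\mathcal G(TU^t),\qquad Z(E)=\mathcal G(TP(E)).$$
These exist by (G1) and (G2), and they have the required covariances. The law of a circularly symmetric Gaussian process is determined by its covariance, so $X$ is strictly stationary. Also $\|X_t\|_{L^2}=\ell(R)$.

Let $\Pi_m$ be the projection onto the first $m$ basis vectors. By (G2),
$$\|Z(E)\|_{L^2}\le\|\mathcal G(T-T\Pi_m)\|_{L^2}+\sum_{i\le m}\|Te_i\|\,\|P(E)e_i\| .$$
Hence $Z(E_k)\to0$ whenever $E_k\downarrow\emptyset$, and $Z$ is countably additive. By (2), $\|F(E)\|_1\le\|Z(E)\|_{L^2}^2$, so $F$ is nuclear. For a simple function $s$, (G2) gives
$$\Big\|X_t-\int s\,dZ\Big\|_{L^2}\le\ell(R)\sup_\omega|e^{it\omega}-s(\omega)|,$$
which proves (9).

(ii)⇒(iii) is immediate.

(iii)⇒(i). Proposition 3.2, applied to the constant function $R$, allows us to write $R=TT^\dagger$ with $T:\ell^2\to B$. Put $x_i=Te_i$, and suppose that $R$ is not a Gaussian covariance. By (G1), the partial sums of $\sum\gamma_ix_i$ are not Cauchy in $L^2(\Omega;B)$. So there are $\delta>0$ and disjoint finite sets $I_n$ with $\ell_n\ge\delta$. Let $F$ be the measure of Proposition 3.4, and let $X$ be the series that (iii) provides for it.

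Fix $\epsilon>0$. Since the $X_t$ have a common square integrable law, there is a finite-dimensional subspace $L\subset B$ with $\|\operatorname{dist}(X_t,L)\|_{L^2}\le\epsilon$ for all $t$. Choose $f_1,\dots,f_m$ in the unit ball of $B^*$ with $\|x\|\le2\max_r|f_r(x)|$ on $L$. Then
$$\|x\|\le3\operatorname{dist}(x,L)+2\sum_{r\le m}|f_r(x)|\qquad(x\in B).$$
Apply this to $X_t^{\Delta_n}$. By (5) and (6),
$$c_1\delta\le9\epsilon+2\sum_{r\le m}\Big(\sum_{i\in I_n}|f_r(x_i)|^2\Big)^{1/2}.$$
The last sum tends to zero as $n\to\infty$, because $\sum_i|f_r(x_i)|^2=f_r(Rf_r)<\infty$. For small $\epsilon$ this is a contradiction.

If $B$ contains no copy of $c_0$, then (G3) allows us to choose the blocks with $\ell_n\ge n$. By (5) and (6), a weakly stationary series with spectral measure $F$ would satisfy
$$3\sup_t\|X_t\|_{L^2}\ge c_1\ell_n\quad\text{for all }n, \tag{11}$$
so none exists.

The upper bound in (10) is given by the Gaussian series. For the lower bound, choose $I_1$ with $\ell_1\ge\ell(R)/2$ and use (11). ∎

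**Remark 3.6 (The obstruction involves all frequencies together).** Take $B=\ell_\infty^n$ and $R=\sum_{i\le n}e_i\otimes e_i$. The proof gives a measure $F$ such that every weakly stationary series with spectral measure $F$ has $\sup_t\mathbb E\|X_t\|_\infty^2\ge c\log n$. Yet each single value $S=F(E)$, a real matrix with $0\le S\le I$, is the covariance of a random vector in $[-1,1]^n$.

To see this, we use a theorem of Ball and Prodromou (2009): the section of $[-1,1]^n$ by any subspace carries a probability measure whose second moment matrix dominates the projection onto that subspace. Apply it to the positive spectral subspace of a symmetric matrix $A$. This gives
$$\max_{x\in[-1,1]^n}\langle Ax,x\rangle\ge\operatorname{tr}A^+\ge\operatorname{tr}(AS).$$
By separation, $S$ is a convex combination of matrices $xx^{\mathsf T}$ with $x\in[-1,1]^n$.

## 4. Spaces of type 2 and the Cramér representation

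We can now identify the spaces in which the trace class form of Herglotz's theorem holds unchanged.

**Theorem 4.1.** *Let $B$ be a separable complex Banach space. If $B$ has type 2, the following are equivalent for $\Gamma:\mathbb Z\to\mathcal L$.*

(a) *$\Gamma$ is non-negative definite and $\Gamma(0)$ is nuclear.*

(b) *$\Gamma$ has the representation (1) with a positive nuclear measure.*

(c) *$\Gamma$ is the autocovariance function of a weakly stationary series.*

(d) *$\Gamma$ is the autocovariance function of a strictly stationary Gaussian series with a Cramér representation (9).*

*If $B$ does not have type 2, there is a function $\Gamma$ that satisfies (a) and (b) but not (c). It can be chosen so that its spectral measure is absolutely continuous and $\Gamma(0)$ is the covariance of a bounded random element.*

*Proof.* In every space, (d)⇒(c)⇒(a) and (b)⇒(a).

Suppose that $B$ has type 2 and that (a) holds. Write $\Gamma(0)=\sum x_i\otimes y_i$ with $\|x_i\|=\|y_i\|$ and $\sum\|x_i\|^2<\infty$. Then
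$$0\le\Gamma(0)\le\sum_i(x_i\otimes x_i+y_i\otimes y_i).$$
The right side is a Gaussian covariance by type 2, and so is $\Gamma(0)$ by (G2). Theorem 3.5 gives (b) and (d).

Suppose that $B$ does not have type 2. For each $n$ there is a finite family $(x_i)_{i\in I_n}$ of non-zero vectors with $\sum_{I_n}\|x_i\|^2\le2^{-n}$ and $\ell_n\ge n$. Concatenate these families and put $Te_i=x_i$. Proposition 3.4 gives an absolutely continuous nuclear measure $F$. By (11), it is not the spectral measure of any weakly stationary series.

Finally, let $s^2=\sum\|x_i\|^2$. Then $F(\mathbb T)=\sum x_i\otimes x_i$ is the covariance of $\varepsilon s\,x_\iota/\|x_\iota\|$, where the index $\iota$ is independent of the sign $\varepsilon$ and equals $i$ with probability $\|x_i\|^2/s^2$. ∎

**Remark 4.2.** The equivalences thus hold in $L^p([0,1])$ for $2\le p<\infty$. They fail for $1\le p<2$ and in $C([0,1])$, where Theorem 3.5 gives the substitute. Note that (9) is asserted for the Gaussian series, and not for every series with the same autocovariance function.

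## A1. Gaussian inequalities

We use the following standard results (see Ledoux and Talagrand, 1991; Janson, 1997; Boucheron, Lugosi and Massart, 2013).

* *Concentration.* If $\psi$ is $\lambda$-Lipschitz, then $Y=\psi(G)-\mathbb E\psi(G)$ satisfies $\mathbb Ee^{sY}\le e^{s^2\lambda^2/2}$ for all real $s$. In particular $\mathbb EY^2\le\lambda^2$, and $\mathbb P(Y>s)\le e^{-s^2/2\lambda^2}$ for $s>0$.
* *Maxima.* If $\mathbb Ee^{sY_i}\le e^{s^2/2}$ for all real $s$ and $i\le N$, then $\mathbb E\max_i|Y_i|\le\sqrt{2\log(2N)}$.
* *Hypercontractivity.* A polynomial $\chi$ of degree at most $d$ satisfies $\|\chi(G)\|_{L^p}\le(p-1)^{d/2}\|\chi(G)\|_{L^2}$ for $p\ge2$.
* *Sudakov's inequality.* If $\mathbb E\sup_{t\in K}\langle t,G\rangle\le1$, then $K$ is covered by at most $e^{C/\epsilon^2}$ Euclidean balls of radius $\epsilon$.
* *The entropy inequality.* For bounded measurable $\chi$ and every vector $h$, $\mathbb E\chi(h+G)\le|h|^2/2+\log\mathbb Ee^{\chi(G)}$.

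For a seminorm $q$ on $\mathbb R^n$, put
$$K=\{t:\langle t,x\rangle\le q(x)\text{ for all }x\},\qquad\sigma=\max_{t\in K}|t| .$$
Then $q(x)=\max_{t\in K}\langle t,x\rangle$, and $q$ is $\sigma$-Lipschitz. Since $q(G)\ge|\langle t,G\rangle|$ for $t\in K$, and by the variance bound above,
$$\sigma\le\sqrt{\pi/2}\;\mathbb Eq(G),\qquad\|q(G)\|_{L^2}\le2\,\mathbb Eq(G). \tag{A.1}$$

## A2. Proof of Theorem 3.3

The $2^n$ sign vectors in any orthonormal basis satisfy (3), since the mean of $(\langle A\theta,\theta\rangle-\operatorname{tr}A)^2$ over them is at most $2\|A\|_{\rm HS}^2$. This settles the case $q=0$, so we normalize $\mathbb Eq(G)=1$.

Choose the first basis vector along a longest element of $K$. Then $q(x)\ge\sigma|x_1|$, and by Khintchine's inequality the sign vectors satisfy (4) with constant $\sigma/\sqrt2$. It therefore suffices to prove the theorem when $\sigma$ is smaller than a suitable absolute constant.

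We first split $\mathbb R^n$ into levels, and replace $q$ by a smaller seminorm whose Lipschitz constants on these levels decay rapidly. We then sample Gaussian vectors on a tree, using few samples on the low levels. The doubly exponential scales are borrowed from generic chaining (Talagrand, 2005). The use of the Gaussian width of a set of gradients is in the spirit of Eldan (2018).

### A2.1. Decomposition into levels

Put $m_0=0$ and $m_j=2^{2^j}$ for $j\ge1$. Let $J\ge1$ be the least index with $m_J\ge n$.

**Lemma A.1.** *There are an orthogonal decomposition $\mathbb R^n=H_1\oplus\dots\oplus H_J$ with $\dim(H_1\oplus\dots\oplus H_j)\le m_j$, numbers $\sigma_j>0$ and a seminorm $\phi\le q$ such that*
$$\mathbb E\phi(G)\ge\tfrac14,\qquad\phi(x)\le\sigma_j|x|\quad(x\in H_j),\qquad\sum_j8^j\sigma_j\le C\sqrt\sigma .$$

*Proof.* The gradient $\nabla q$ exists almost everywhere, lies in $K$, and satisfies $\langle\nabla q(x),x\rangle=q(x)$. Put
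$$u(x)=\mathbb E\,\nabla q\big(\tfrac12x+\tfrac{\sqrt3}2G\big).$$
Then $u(x)\in K$, so $|u|\le\sigma\le2$. Also $\mathbb E\langle u(G),G\rangle=\frac12$. By Mehler's formula, the part of $u$ of Hermite degree $k$ is $2^{-k}$ times that of $\nabla q$.

Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $\mathbb E\,u(G)u(G)^{\mathsf T}$, ordered by decreasing eigenvalue. For $m\ge1$, let $Q_m$ be the projection onto the span of $\{e_i:i>m\}$. We claim that
$$\|Q_mu(G)\|_{L^2}\le Ce^{-c\sqrt{\log m}}. \tag{A.2}$$

Write $y=Q_mu(G)$. The eigenvalues sum to at most 4, so $\|\langle y,w\rangle\|_{L^2}\le2/\sqrt m$ for unit vectors $w$. For an integer $d\ge0$, let $z$ be the part of $y$ of Hermite degree at most $d$. Then $\|y-z\|_{L^2}\le2^{-d}$. Orthogonality and hypercontractivity give
$$\|\langle z,w\rangle\|_{L^p}\le2p^{d/2}/\sqrt m\qquad(p\ge2).$$

By Sudakov's inequality, $K$, and hence $Q_mK$, is covered by at most $e^p$ balls of radius $2^{-d}$, where $p=C4^d\ge2$. Write their centres as non-negative multiples of unit vectors $w_i$. Since $y\in Q_mK$, we have $|y|\le2\cdot2^{-d}+\max_i\langle y,w_i\rangle$. Therefore
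$$\|y\|_{L^2}\le3\cdot2^{-d}+\big\|\max_i|\langle z,w_i\rangle|\big\|_{L^p}\le3\cdot2^{-d}+2e\,\frac{(C4^d)^{d/2}}{\sqrt m}.$$
Take $d=\lfloor c\sqrt{\log m}\rfloor$ with $c$ so small that $(C4^d)^{d/2}\le m^{1/4}$. This proves (A.2).

Let $H_j$ be the span of $\{e_i:m_{j-1}<i\le m_j\}$, and let $\Pi_j$ be the projection onto it. The norm $\|\Pi_ju(G)\|_{L^2}$ is bounded both by $\sigma$ and by $Ce^{-c2^{j/2}}$. It is thus bounded by their geometric mean, which we call $s_j$. Set $\sigma_j=2^{j+3}s_j$. Then $\sum8^j\sigma_j\le C\sqrt\sigma$.

Define
$$K'=\{t\in K:|\Pi_jt|\le\sigma_j\text{ for all }j\},\qquad\phi(x)=\max_{t\in K'}\langle t,x\rangle .$$
Chebyshev's inequality gives $\mathbb P(u(G)\notin K')\le1/64$. By (A.1),
$$\mathbb E\phi(G)\ge\mathbb E\big[\langle u(G),G\rangle1_{\{u(G)\in K'\}}\big]\ge\tfrac12-\tfrac18\|q(G)\|_{L^2}\ge\tfrac14 .$$
The other properties of $\phi$ follow from its definition. ∎

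We write $G_j$, $G_{\le j}$, $G_{>j}$ and so on for the components of $G$, and use the same convention for subspaces and other vectors. Put $\kappa=\sqrt5/2$ and
$$\phi_j(x)=\mathbb E\phi(x+G_{\le j}+\kappa G_{>j}),\qquad x\in H_{\le j},\quad0\le j\le J .$$

**Lemma A.2.** *For $1\le j\le J$ there is a $9\sigma_j$-Lipschitz function $\psi_j\ge0$ on $H_{\le j}$ such that, for all $x\in H_{<j}$, $y\in H_j$ and $\beta\in[\frac12,4]$,*
$$\phi_{j-1}(x)-\phi_j(x+y)\le\psi_j(x+y),\qquad\mathbb E\psi_j(x+\beta G_j)\le8\sigma_j .$$

*Proof.* Put $d(x,y)=\phi_{j-1}(x)-\phi_j(x+y)$ and
$$\delta(x,y)=\big(\mathbb E\phi(x+\kappa G_{\ge j})-\mathbb E\phi(x+y+G_j+\kappa G_{>j})\big)^+ .$$
Then $d(x,y)\le\mathbb E\delta(x+G_{<j},y)$. For fixed $y$, the function $\delta(\cdot,y)$ is bounded.

Substitute $y=\beta G_j'$, where $G'$ is an independent copy of $G$. The second expectation in $\delta$ becomes a $4\sigma_j$-Lipschitz function of $G_j'$. Its mean is at least the first expectation, by Jensen's inequality and $1+\beta^2\ge\kappa^2$. Concentration gives $\mathbb P(\delta(x,\beta G'_j)>s)\le e^{-s^2/32\sigma_j^2}$. Hence
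$$\mathbb E\exp\big(\delta(x,\beta G_j')^2/64\sigma_j^2\big)\le2\qquad\text{for every }x .$$
Let $\Lambda(x,y)=\log\mathbb E\exp(\delta(x+G_{<j},y)^2/64\sigma_j^2)$. Jensen's inequality and Fubini's theorem give $\mathbb E\Lambda(x,\beta G_j')\le\log2$.

For $h\in H_{<j}$, the entropy inequality gives
$$d(x+h,y)\le\big(\mathbb E\,\delta(x+h+G_{<j},y)^2\big)^{1/2}\le8\sigma_j\big(|h|+\sqrt{\Lambda(x,y)}\big).$$
Define
$$\psi_j(x+y)=\sup_{h\in H_{<j}}\big(d(x+h,y)-8\sigma_j|h|\big)^+ .$$
Then $d\le\psi_j\le8\sigma_j\sqrt\Lambda$, which yields both inequalities. The function $\psi_j$ is $8\sigma_j$-Lipschitz in $x$ by construction. It is $\sigma_j$-Lipschitz in $y$ by Lemma A.1. ∎

### A2.2. Gaussian vectors on a tree

Consider a rooted tree with levels $V_0,V_1,\dots,V_J$, where $V_0$ consists of the root and $|V_j|=M_j=m_j^6$ for $j\ge1$. All vertices of a given level have the same number of children, which is possible because $M_{j+1}=M_j^2$. Write $v\preceq w$ if $v=w$ or $v$ is an ancestor of $w$.

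For $j\ge1$ and $v\in V_j$, let $g_v$ be a standard Gaussian vector in $H_j$, all independent. The root carries no vector. Put
$$\theta_w=\sum_{v\preceq w}g_v .$$
The family in Theorem 3.3 will be a realization of $(\theta_w)_{w\in V_J}$.

Given $j\geq1$, coefficients $a\in\mathbb R^{V_j}$ and signs $(\varepsilon_w)_{w\in V_j}$, define
$$b_v=\sum_{w\in V_j,\ w\succeq v}\varepsilon_wa_w,\qquad\beta_i=\Big(\sum_{v\in V_i}b_v^2\Big)^{1/2}\quad(0\le i\le j).$$
With $V=V_1\cup\dots\cup V_j$, we have $\sum_{w\in V_j}\varepsilon_wa_w\theta_w=\sum_{v\in V}b_vg_v$. For fixed $a$ and $\varepsilon$, this vector is distributed as $\sum_{i=1}^j\beta_iG_i$. The next lemma makes the comparison uniform in $a$.

**Lemma A.3.** *Let $\psi$ be 1-Lipschitz on $H_{\le j}$. The random variable*
$$D(\psi)=\sup_{a\in\mathbb R^{V_j},\ |a|\le1}\mathbb E_\varepsilon\Big[\psi\Big(\sum_{w\in V_j}\varepsilon_wa_w\theta_w\Big)-\mathbb E_G\,\psi\Big(\sum_{i=1}^j\beta_iG_i\Big)\Big]$$
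*is non-negative, and $\mathbb ED(\psi)\le C8^j$.*

*Proof.* The choice $a=0$ shows that $D(\psi)\ge0$. Put $N=2M_j$, so that $|V|\le N$ and $\dim H_{\le j}\le N$. Let $\rho=\sum_{v\in V}(|g_v|+\mathbb E|g_v|)$. Then $\mathbb E\rho\le2N^{3/2}$.

For $S\subset V$, let $\mathbb E^S$ denote integration over the $g_v$ with $v\notin S$, and put $\Psi_S=\mathbb E^S\psi(\sum_vb_vg_v)$. We must bound $\mathbb E_\varepsilon(\Psi_V-\Psi_\emptyset)$ uniformly in $a$.

*Step 1: a chain of sets.* Let $p_v=\sum_{w\succeq v}a_w^2=\mathbb E_\varepsilon b_v^2$, and let
$$S_r=\{v\in V:p_v>4^{-r}\}.$$
Then $S_0=\emptyset$ and $|S_r|\le j4^r$. Each $S_r$ is closed under taking ancestors in $V$. For $r_*=\lceil2\log_2N\rceil$, the Lipschitz property gives
$$\mathbb E_\varepsilon|\Psi_V-\Psi_{S_{r_*}}|\le N^{-2}\rho. \tag{A.3}$$

*Step 2: one link of the chain.* Fix $1\le r\le r_*$, and write $S=S_r$ and $S'=S_{r-1}$. For $v\in S$, let $L_v$ be the set of $w\in V_j$ such that $v$ is the last vertex of $S$ on the path from the root to $w$. Put
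$$z_v=\sum_{w\in L_v}\varepsilon_wa_w,\qquad s_i=\Big(\sum_{v\in V_i\setminus S}b_v^2\Big)^{1/2}\quad(1\le i\le j).$$
Then $\Psi_S=\mathbb E_G\,\psi(\sum_{v\in S}z_v\theta_v+\sum_is_iG_i)$.

The elements of $V_j$ below a vertex outside $S$ either all lie in one set $L_v$ or lie in none. So reversing all signs in $L_v$ changes the sign of $z_v$ and preserves the other $z_{v'}$ and all $s_i$. With independent signs $\eta_v$, define
$$\Phi(S,z,s)=\mathbb E_{\eta,G}\,\psi\Big(\sum_{v\in S}\eta_vz_v\theta_v+\sum_is_iG_i\Big),\qquad\Theta(S,S',z,s)=\Phi-\mathbb E^{S'}\Phi .$$
The symmetry just noted gives
$$\mathbb E_\varepsilon(\Psi_S-\Psi_{S'})=\mathbb E_\varepsilon\,\Theta(S,S',z,s). \tag{A.4}$$

*Step 3: a union bound.* Now regard $S,S',z,s$ as fixed parameters. Perturb $g_v$ by $h_v\in H_i$ for $v\in(S\setminus S')\cap V_i$. The vertices on a path correspond to orthogonal subspaces, so $\Phi$ changes by at most
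$$\Big(\sum_{v\in S\setminus S'}|h_v|^2\sum_{v'\in S,\ v'\succeq v}z_{v'}^2\Big)^{1/2}.$$
Thus $\Phi$ is Lipschitz in $(g_v)_{v\in S\setminus S'}$ with constant
$$\lambda=\max_{v\in S\setminus S'}\Big(\sum_{v'\in S,\ v'\succeq v}z_{v'}^2\Big)^{1/2},$$
where an empty maximum is 0. By concentration, $\mathbb Ee^{x\Theta}\le e^{x^2\lambda^2/2}$ for all real $x$. If $\lambda=0$, then $\Theta=0$.

Consider all parameters such that $S'\subset S$, the set $S$ is closed under ancestors, $|S|\le j4^r$, and the entries of $z$ and $s$ lie in $N^{-3}\mathbb Z\cap[-N,N]$. There are at most $N^{Cj4^r}$ of them. Let $Y_r$ be the maximum of $|\Theta|/\lambda$ over them, with $0/0=0$. This variable does not depend on $a$ or $\varepsilon$, and
$$\mathbb EY_r\le C2^r\sqrt{j\log N}.$$

The entries arising in Step 2 are bounded by $\sum|a_w|\le N$. Round them towards zero to the grid. This does not increase $\lambda$. It changes $\Phi$ by at most $N^{-2}\rho$, and hence $\Theta$ by at most $3N^{-2}\rho$, since $\mathbb E^{S'}\rho\le2\rho$. So (A.4) is at most
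$$Y_r\,\mathbb E_\varepsilon\lambda+3N^{-2}\rho .$$

*Step 4: summation.* Let $\pi_v=\sum_{w\in L_v}a_w^2$. For $v\in S\setminus S'$ we have $\sum_{v'\in S,\,v'\succeq v}\pi_{v'}=p_v\le4^{1-r}$. Each $z_v/\sqrt{\pi_v}$ is a normalized Rademacher sum, so the bound for maxima gives
$$\mathbb E_\varepsilon\lambda\le2^{1-r}\,\mathbb E_\varepsilon\max_{v:\,\pi_v>0}\frac{|z_v|}{\sqrt{\pi_v}}\le C2^{-r}\sqrt{\log N}.$$
Adding the links and (A.3), we obtain
$$D(\psi)\le C\sqrt{\log N}\sum_{r=1}^{r_*}2^{-r}Y_r+(3r_*+1)N^{-2}\rho .$$
Hence $\mathbb ED(\psi)\le C\sqrt j\,(\log N)^2$. This is at most $C8^j$, because $\log N\le C2^j$. ∎

Now let $a\in\mathbb R^{V_J}$ with $|a|=1$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by the $|b_v|$ with $v\in V_j\cup\dots\cup V_J$. Reversing all signs below a vertex of $V_j$ preserves these variables. Therefore, with independent signs $\eta_v$,
$$\text{given }\mathcal F_j,\quad(b_v)_{v\in V_j}\ \text{ is distributed as }\ (\eta_v|b_v|)_{v\in V_j}. \tag{A.5}$$

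**Lemma A.4.** *The event $\mathcal A=\{\frac12\le\beta_j\le4\text{ for }1\le j\le J\}$ has probability at least $\frac18$.*

*Proof.* By (A.5), $\mathbb E(\beta_{j-1}^2\mid\mathcal F_j)=\beta_j^2$. So $\beta_J^2,\beta_{J-1}^2,\dots,\beta_0^2$ is a non-negative martingale that starts at 1.

Let $\mathcal A'=\{\min_{j\ge1}\beta_j\ge\frac12\}$. Stopping when the martingale first falls below $\frac14$ gives $\mathbb E\beta_0^21_{\mathcal A'}\ge\frac34$. Since $\beta_0=|\sum\varepsilon_wa_w|$, we have $\mathbb E\beta_0^4\le3$. The Cauchy–Schwarz inequality yields $\mathbb P(\mathcal A')\ge\frac3{16}$. By Doob's inequality, $\mathbb P(\max_j\beta_j>4)\le\frac1{16}$. ∎

### A2.3. Choice of the realization

*Inequality (4).* Let $a\in\mathbb R^{V_J}$ with $|a|=1$, and put $W=\sum_{w\in V_J}\varepsilon_wa_w\theta_w$. Then $W_{\le j}=\sum_{v\in V_j}b_v\theta_v$. We have $\phi_0(0)=\kappa\,\mathbb E\phi(G)$ and $\phi_J(W)\le\phi(W)+\mathbb E\phi(G)$. Telescoping with Lemma A.2, and using Lemma A.1, we get
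$$q(W)\ge\phi(W)\ge\frac{\kappa-1}4-\sum_{j=1}^J\psi_j(W_{\le j}). \tag{A.6}$$

Let $D_j$ be the variable of Lemma A.3 for the 1-Lipschitz function $\psi_j(4\,\cdot)/(36\sigma_j)$. On the $\mathcal F_j$-measurable event $\{\frac12\le\beta_j\le4\}$, use (A.5) and the definition of $D_j$ with the coefficients $(|b_v|/4)_{v\in V_j}$. In the Gaussian comparison term, the component in $H_j$ is $\beta_jG_j$ and is independent of the lower components. By Lemma A.2, that term is at most $8\sigma_j$. Thus, on this event,
$$\mathbb E_\varepsilon\big(\psi_j(W_{\le j})\mid\mathcal F_j\big)\le\sigma_j(36D_j+8).$$

Multiply (A.6) by $1_{\mathcal A}$ and average over the signs. Since $q\ge0$ and $\psi_j\ge0$, Lemma A.4 gives
$$\mathbb E_\varepsilon\,q(W)\ge\frac{\kappa-1}{32}-\mathcal E,\qquad\mathcal E=\sum_{j=1}^J\sigma_j(36D_j+8).$$
The variable $\mathcal E$ is non-negative and does not depend on $a$. By Lemmas A.1 and A.3, $\mathbb E\,\mathcal E\le C\sqrt\sigma$. If $\sigma$ is below a suitable absolute constant, Markov's inequality gives $\mathcal E\le(\kappa-1)/64$ with probability at least $\frac34$. On that event (4) holds for all $a$, with constant $(\kappa-1)/64$.

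*Inequality (3).* Let $h_\alpha$, $1\le|\alpha|\le4$, be the orthonormal Hermite polynomials in the coordinates $e_1,\dots,e_n$ of Lemma A.1. Put
$$\bar h_\alpha=M_J^{-1}\sum_{w\in V_J}h_\alpha(\theta_w).$$
If $j$ is the highest level on which $h_\alpha$ depends, then $\bar h_\alpha=M_j^{-1}\sum_{v\in V_j}h_\alpha(\theta_v)$. The terms of this sum are orthonormal, as one sees by conditioning on the lower levels. Hence
$$\mathbb E\sum_\alpha\bar h_\alpha^2\le\sum_j\frac{(m_j+1)^4}{m_j^6}\le1 .$$
With probability at least $\frac34$ we therefore have $\sum_\alpha\bar h_\alpha^2\le4$. On that event, expansion in Hermite polynomials shows that every polynomial $p$ of degree at most 4 satisfies
$$M_J^{-1}\sum_{w\in V_J}p(\theta_w)\le3\|p(G)\|_{L^2}.$$
Take $p=\chi^2$ with $\chi(x)=\langle Ax,x\rangle-\operatorname{tr}A$. By hypercontractivity,
$$\|p(G)\|_{L^2}\le9\|\chi(G)\|_{L^2}^2\le18\|A\|_{\rm HS}^2 .$$
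So the mean of $|\chi(\theta_w)|$ is at most $\sqrt{54}\,\|A\|_{\rm HS}$, which gives (3) for all $A$.

Both events have probability at least $\frac34$, so some realization satisfies (3) and (4). Together with the case of large $\sigma$, treated at the start of this section, this proves Theorem 3.3. ∎
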